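# Exact recovery by the ratio of $l_1$ and $l_2$ norms: a proof from one orthogonal projection

Claude

*Autonomous unpublished manuscript*

Yin, Esser and Xin gave a uniformity condition under which minimizing the ratio of $l_1$ and $l_2$ norms selects the sparsest nonnegative solution of a linear system. We derive their theorem from one observation: the ratio is the length of an orthogonal projection. The length of the residual handles the locally sparse solutions, and its direction handles all the others. The published statement tacitly assumes that the minimum is attained, and we show that it can fail otherwise. Our proof also determines exactly when the minimum is attained. The same descent step proves the companion theorem for the difference of the two norms, with no added assumption.

**AMS 2000 subject classifications:** 94A12, 90C26, 26D15.

**Keywords and phrases:** ratio of norms, sparse recovery, uniformity, orthogonal projection.

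## 1. Introduction

The penalties

$$R(x)=\frac{\|x\|_1}{\|x\|_2},\qquad D(x)=\|x\|_1-\|x\|_2$$

serve as substitutes for the number $\|x\|_0$ of nonzero entries of a vector. The first has been applied to matrix factorization [4], and both to demixing with coherent dictionaries [3]. Yin, Esser and Xin [10] developed a recovery theory for them on the set of nonnegative solutions of $Ax=b$.

Suppose that the sparsest such solution $x_0$ is unique and has $s$ nonzero entries. A nonnegative solution is *locally sparse* if its support carries no other one. Its *uniformity* $U(x)$ is its least nonzero entry divided by its greatest. The main result of [10], Theorem 3.2 there, asserts that $x_0$ is the unique minimizer of $R$ if every locally sparse $x\ne x_0$ satisfies

$$U(x)>\frac{\sqrt{k}-\sqrt{k-s}}{\sqrt{k}+\sqrt{k-s}},\qquad k=\|x\|_0. \tag{1.1}$$

The proof in [10] has four stages. A convex splitting shows that minimizers are locally sparse. A second splitting reduces the estimation of $R$ to vectors with two nonzero values. Differentiation in the number of large entries gives $R(x)\ge 2\sqrt{kU}/(1+U)$. Finally, (1.1) is solved for $s$ and compared with this bound.

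Known results shorten that route. The bound is a case of the Pólya–Szegő inequality, which has a short proof due to Diaz and Metcalf [1]. Tao and Zhang [7, Theorem 5] carry out the first stage with a midpoint splitting, which also covers local minimizers and signed vectors, and they use it to give a more easily checked recovery condition. Existence of minimizers has been treated separately, through minimizing sequences, by Zeng, Yu and Pong [12] and in [7]. In particular, a minimizer exists if the infimum of $R$ over the solutions is strictly below its infimum over the nonzero nonnegative vectors of $\ker A$ [7, Corollary 1]. Optimality and recovery conditions of null space type appear in [6, 9].

We replace these separate arguments by two one-line consequences of a single projection. Each has antecedents. Deducing a reverse Cauchy–Schwarz inequality from the distance between two vectors is a known device; see Dragomir [2]. Our descent inequality is the linearization of the $l_2$ norm used for computation by Wang, Yan, Rahimi and Lou [8], in the tradition of successive linearization for concave programs [5]. Following a kernel direction until a coordinate vanishes is the usual reduction to a basic solution in linear programming. The contribution here is the resulting short proof, together with the exact range of validity of the theorem.

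In section 2, we show by examples that attainment of the minimum is a real issue and that (1.1) must be strict. In section 3, we prove the recovery theorems for the ratio and then for the difference, without relying on any cited result. Section 4 compares the proof with the earlier arguments.

## 2. Examples on the limits of exact recovery

**Example 1:** Let

$$A=\begin{bmatrix}1&-1&0&0&0&-4\\0&1&1&0&0&0\\0&1&0&1&0&0\\0&1&0&0&1&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\\1\\1\end{bmatrix}.$$

The nonnegative solutions are

$$[\,a+4t,\ a,\ 1-a,\ 1-a,\ 1-a,\ t\,]',\qquad 0\le a\le1,\quad t\ge0.$$

The unique sparsest one is $x_0=[1,1,0,0,0,0]'$. A solution with $t>0$ is not locally sparse, since $t$ can be replaced by $0$. Neither is one with $0<a<1$, since its support contains that of $x_0$. The only locally sparse solution besides $x_0$ is therefore $[0,0,1,1,1,0]'$, which has uniformity $1$ and satisfies (1.1). Nevertheless, $a=t=1$ gives

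$$R([5,1,0,0,0,1]')^2=\frac{49}{27}<2=R(x_0)^2.$$

Thus [10, Theorem 3.2] is false if read literally. Its proof shows that any minimizer equals $x_0$, and here there is no minimizer.

**Example 2:** The line

$$[\,a,\ a,\ a,\ 3(1-a),\ 1-a,\ 1-a,\ 1-a\,]',\qquad a\in\mathbb R,$$

is the solution set of six linear equations with $b\neq0$. Its nonnegative part is the segment $0\le a\le1$, whose endpoints are the locally sparse solutions. The endpoint $a=1$ is $x_0$, with $s=3$. The endpoint $a=0$ has $k=4$ and $U=1/3$, so the two sides of (1.1) are equal. Both endpoints have ratio $\sqrt3$. Hence unique recovery can fail if equality is allowed in (1.1).

## 3. Exact recovery theory

### 3.1. Exact recovery of $l_1/l_2$

Let $A\in\mathbb R^{m\times n}$, $b\ne0$ and $\mathcal F=\{x\ge0: Ax=b\}$. We consider

$$P_0:\ \min_{x\in\mathcal F}\|x\|_0,\qquad P_r:\ \min_{x\in\mathcal F}R(x),\qquad P_d:\ \min_{x\in\mathcal F}D(x).$$

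Since $b\ne0$, the only feasible multiple of a point $x\in\mathcal F$ is $x$, and its only multiple in $\ker A$ is $0$. We write $S(x)$ for the support of $x$.

**Definition 3.1** ([10]). *The set $\mathcal F_L$ of locally sparse solutions consists of those $x\in\mathcal F$ for which $y\in\mathcal F$ and $S(y)\subseteq S(x)$ force $y=x$. The uniformity of $x\in\mathcal F$ is $U(x)=\min_{i\in S(x)}x_i\big/\max_{i\in S(x)}x_i$.*

**Theorem 3.1.** *Let $x_0$ be the unique solution of $P_0$, let $s=\|x_0\|_0$, and assume (1.1) for all $x\in\mathcal F_L\setminus\{x_0\}$.*

*(a) No point other than $x_0$ solves $P_r$. Thus $x_0$ is the unique solution whenever the minimum is attained.*

*(b) The minimum is attained if and only if*

$$R(d)\ge R(x_0)\quad\text{for every nonzero } d\ge0 \text{ with } Ad=0. \tag{3.1}$$

Part (a) is the theorem of [10] with its tacit assumption made explicit. Part (b) identifies every case in which the published conclusion holds. Condition (3.1) is vacuous when $\mathcal F$ is bounded, for instance when $A$ is nonnegative with no zero column. The binary case mentioned in [10] is included, since there $\mathcal F$ is bounded, and $U(x)=1$ and $k>s$ give (1.1).

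The proof rests on the following lemma.

**Lemma 3.1.** *Let $x\ge0$ have $k\geq1$ nonzero entries. Let $\sigma$ be the $0$–$1$ indicator vector of $S(x)$, and let $p$ be the orthogonal projection of $\sigma$ onto the line $\mathbb Rx$.*

*(i) $R(x)^2=k-\min_{t\in\mathbb R}\|\sigma-tx\|_2^2$.*

*(ii) If $z\ge0$ is supported in $S(x)$, is not a multiple of $x$, and satisfies $\langle\sigma-p,z\rangle\le0$, then $R(z)<R(x)$.*

*Proof.* We have $\|p\|_2=\langle\sigma,x\rangle/\|x\|_2=R(x)$. So (i) is Pythagoras' theorem, and (ii) follows from the strict Cauchy–Schwarz inequality:

$$\|z\|_1=\langle\sigma,z\rangle\le\langle p,z\rangle<R(x)\,\|z\|_2.\qquad\square$$

*Proof of Theorem 3.1.* (a) Let $x\in\mathcal F\setminus\{x_0\}$, with $k,\sigma,p$ as in the lemma. We find a feasible point of smaller ratio.

*Case 1: $x\in\mathcal F_L$.* Choose $t>0$ so that the least and greatest nonzero entries of $tx$ have mean $1$, and call them $1-\delta$ and $1+\delta$. Then (1.1) reads

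$$\frac{1-\delta}{1+\delta}>\frac{1-\sqrt{1-s/k}}{1+\sqrt{1-s/k}},$$

that is, $\delta<\sqrt{1-s/k}$. Since $\|\sigma-tx\|_2^2\le k\delta^2$, part (i) applied to $x$ and to $x_0$ gives

$$R(x)^2\ge k-k\delta^2>s\ge R(x_0)^2.$$

*Case 2: $x\notin\mathcal F_L$.* Take a feasible $y\ne x$ with $S(y)\subseteq S(x)$. Let $h=\pm(y-x)\in\ker A$, with the sign chosen so that $\langle\sigma-p,h\rangle\le0$. Since $\sigma-p$ is orthogonal to $x$, part (ii) gives

$$R(x+th)<R(x)\quad\text{whenever } t>0 \text{ and } x+th\ge0. \tag{3.2}$$

These points are feasible, and all small $t>0$ qualify because $S(h)\subseteq S(x)$. This proves (a).

(b) Assume (3.1). We show that $R(x)>R(x_0)$ for all feasible $x\ne x_0$, by strong induction on $\|x\|_0$. Case 1 is already done. In Case 2, if $h\ge0$, then part (ii) with $z=h$ gives $R(x)>R(h)\ge R(x_0)$. Otherwise the largest $t$ allowed in (3.2) gives a feasible $z=x+th$ of smaller support. Either $z=x_0$ or the induction hypothesis applies to $z$, so $R(x)>R(z)\ge R(x_0)$.

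Conversely, if the minimum is attained, then it is attained at $x_0$ by (a). For any nonzero $d\ge0$ in $\ker A$, we let $t\to\infty$ as in [6, Proposition 1]:

$$R(x_0)\le R(x_0+td)=R(x_0/t+d)\longrightarrow R(d).\qquad\square$$

### 3.2. Exact recovery of $l_1-l_2$

For the difference, we repeat Case 2 with $p$ rescaled to unit length.

**Lemma 3.2.** *For each $x\in\mathcal F\setminus\mathcal F_L$ there is $z\in\mathcal F$ with $S(z)\subsetneq S(x)$ and $D(z)<D(x)$.*

*Proof.* Take a feasible $y\ne x$ with $S(y)\subseteq S(x)$. Let $\sigma$ be the indicator vector of $S(x)$ and put $q=x/\|x\|_2$. As $y$ is not a multiple of $x$, the set $S(x)$ has at least two elements. Hence $\sigma-q$ is positive on $S(x)$.

Choose $h=\pm(y-x)$ with $\langle\sigma-q,h\rangle\le0$. Then $h$ must have a negative entry. The largest $t>0$ with $z=x+th\ge0$ gives a feasible point of smaller support, and the strict Cauchy–Schwarz inequality yields

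$$D(z)<\langle\sigma-q,z\rangle\le\langle\sigma-q,x\rangle=D(x).\qquad\square$$

Neither this lemma nor (3.2) uses any hypothesis on $x_0$. Together they show that all solutions of $P_0$, $P_d$ and $P_r$ are locally sparse, which is [10, Theorem 3.1]. The next result is [10, Theorem 3.3], which needs no correction.

**Theorem 3.2.** *Let $x_0$ be the unique solution of $P_0$ and let $s=\|x_0\|_0$. Assume that*

$$\min_{i\in S(x)}x_i>\frac{2(\sqrt s-1)}{\|x\|_0-1}\,\|x_0\|_2\qquad\text{for all }x\in\mathcal F_L\setminus\{x_0\}.$$

*Then $x_0$ is the unique solution of $P_d$.*

*Proof.* Let $x\in\mathcal F_L\setminus\{x_0\}$ have $k$ nonzero entries, the least being $\mu$, and let $\sigma$ be the indicator vector of $S(x)$. Then

$$\|x\|_2\le\|\mu\sigma\|_2+\|x-\mu\sigma\|_1=\mu\sqrt k+\|x\|_1-\mu k.$$

This is the bound $D(x)\ge\mu(k-\sqrt k)$ of Yin, Lou, He and Xin [11]. Since $2\sqrt k\le k+1$, and $R(x_0)\le\sqrt s$ by Lemma 3.1(i),

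$$D(x)\ge\frac{\mu(k-1)}2>(\sqrt s-1)\|x_0\|_2\ge D(x_0).$$

If instead $x\in\mathcal F\setminus\mathcal F_L$, finitely many applications of Lemma 3.2 lead to a point $z\in\mathcal F_L$, and $D(x)>D(z)\ge D(x_0)$. $\square$

## 4. Discussion and conclusion

The shortest earlier proof of Theorem 3.1(a) that we know how to assemble combines [7] and [1]. It obtains local sparsity from a splitting, the strict triangle inequality and the mediant inequality for fractions. It then proves the Pólya–Szegő bound by summing a quadratic inequality and comparing arithmetic and geometric means. Finally, it solves (1.1) for $s$ and bounds $R(x_0)$ by the Cauchy–Schwarz inequality. Existence requires a further argument with minimizing sequences.

The present proof uses Pythagoras' theorem and one application of the Cauchy–Schwarz inequality, both for the same projection. The constant $2\sqrt U/(1+U)$ never appears, because (1.1) already says that a multiple of $x$ differs from $\sigma$ by less than $\sqrt{1-s/k}$ in each coordinate. Compactness is also unnecessary, because (3.2) holds all the way to the boundary of the orthant. The step that rules out a minimizer outside $\mathcal F_L$ therefore settles existence too, including the case of equality in (3.1), which the strict criterion of [7, Corollary 1] does not cover.

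## References

[1] J. B. Diaz and F. T. Metcalf, Stronger forms of a class of inequalities of G. Pólya–G. Szegö, and L. V. Kantorovich, *Bull. Amer. Math. Soc.*, 69, 415–418, 1963.

[2] S. S. Dragomir, Reverses of Schwarz, triangle and Bessel inequalities in inner product spaces, arXiv:math/0308273, 2003.

[3] E. Esser, Y. Lou, and J. Xin, A method for finding structured sparse solutions to non-negative least squares problems with applications, *SIAM J. Imaging Sciences*, 6(4), 2010–2046, 2013.

[4] P. Hoyer, Non-negative matrix factorization with sparseness constraints, *J. Machine Learning Research*, 5, 1457–1469, 2004.

[5] O. L. Mangasarian, Solution of general linear complementarity problems via nondifferentiable concave minimization, Mathematical Programming Technical Report 96-10, University of Wisconsin–Madison, 1996.

[6] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, A scale invariant approach for sparse signal recovery, arXiv:1812.08852, 2018.

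[7] M. Tao and X.-P. Zhang, Unified analysis on $L_1$ over $L_2$ minimization for signal recovery, arXiv:2108.01269, 2021.

[8] C. Wang, M. Yan, Y. Rahimi, and Y. Lou, Accelerated schemes for the $L_1/L_2$ minimization, arXiv:1905.08946, 2019.

[9] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing, arXiv:2004.05873, 2020.

[10] P. Yin, E. Esser, and J. Xin, Ratio and difference of $l_1$ and $l_2$ norms and sparse representation with coherent dictionaries, *Communications in Information and Systems*, 14(2), 87–109, 2014.

[11] P. Yin, Y. Lou, Q. He, and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, *SIAM J. Sci. Comput.*, 37(1), A536–A563, 2015.

[12] L. Zeng, P. Yu, and T. K. Pong, Analysis and algorithms for some compressed sensing models based on L1/L2 minimization, arXiv:2007.12821, 2020.
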